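# The price of eliciting more than the mean for decision making

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal asks an expert which of $n$ actions to take and what will happen if she takes it. Oesterheld and Conitzer showed that if she always takes an optimal action, she can reward accuracy only about its expected utility. We determine how much she gains by tolerating an expected loss of $\varepsilon$ in the decision.

We assume finitely many outcomes and a risk-neutral expert who may hold any belief. The principal wants a forecast of a statistic whose expectation is not determined by expected utility. A misreport should cost the expert at least $\kappa$ times the expected squared error of his forecast for the action taken. With payments in $[0,1]$, we show that the best $\kappa$ over all randomized mechanisms is $\Theta(\varepsilon+\varepsilon\log(1/\varepsilon)/n)$. As $\varepsilon\to0$, we obtain the exact leading constant when $n$ is much smaller or much larger than $\log(1/\varepsilon)$, and we obtain it within a factor of two for all $n$. In particular, randomization gains a logarithmic factor for fixed $n$ and asymptotically nothing for $n\gg\log(1/\varepsilon)$.

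We also find the optimal rate for every larger cap on payments, with expected pay kept at most 1. Even with no cap, the rate is only $\Theta(\varepsilon+1/n)$.

**Keywords:** mechanism design, decision scoring rules, proper scoring rules, decision markets, lower bounds

## 1 Introduction

A firm hires a consultant to choose among several projects. It wants the project with the highest expected profit, and it wants to know how likely that project is to end in ruin. Oesterheld and Conitzer (2019, Section 2.2) show that it cannot pay for both. A contract that strictly rewards an accurate probability of ruin will sometimes lead the consultant to recommend a worse but more predictable project. Suppose the firm is prepared to give up a little expected profit. How strongly can it then reward the forecast? Does it help to randomize, or to raise the stakes?

Two ways around the impossibility are known. The principal can add a weak scoring rule to a share in her utility, which distorts the recommendation slightly. Alternatively, she can take every action with positive probability and divide the score by that probability (Chen et al., 2014). To our knowledge, it was not known how close either comes to the best possible mechanism.

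We measure the distortion by the worst-case expected regret $\varepsilon$. We measure the strength of incentives by the loss $\kappa$ that the expert suffers per unit of squared error in his forecast for the action taken. With payments in $[0,1]$, the two known approaches give $\kappa$ of order $\varepsilon$ and $\varepsilon/n$, respectively.

Our first main result (Theorem 7) concerns this payment range. The statistic to be forecast enters through a single number $\rho>0$, which measures how far its expectation can vary while expected utility stays fixed. As $\varepsilon\to0$, uniformly in $n\ge2$, the optimal strength $\kappa^*$ satisfies

$$
(1-o(1))\,\frac{\varepsilon}{\rho^2}\max\{1,\lambda\}\;\le\;\kappa^*\;\le\;(1+o(1))\,\frac{\varepsilon}{\rho^2}(1+\lambda),
\qquad \lambda=\frac{\ln(1/\varepsilon)}{n-1}.
$$

For deterministic mechanisms the optimum is $(1+o(1))\varepsilon/\rho^2$. Our second main result (Theorem 8) gives the optimal rate when payments may be as large as $B\in[1,\infty]$ and expected pay remains at most 1. It implies that with $n\ge1/\varepsilon$ actions, randomization and unlimited stakes together gain only a constant factor.

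Section 2.2 constructs the mechanisms. Section 2.3 develops the argument that limits all mechanisms: from overly strong incentives, we build a random sequence of beliefs along which the expert's expected pay grows forever. Section 2.4 proves the theorems, and Section 2.5 compares the pay for reports with equal expected utility. Section 3 treats multiple experts.

### 1.1 Notation

For a finite set $\Omega$, let $\Delta$ be the set of probability distributions on $\Omega$, viewed as vectors, and let $\mathbf 1_\omega$ be the point mass on $\omega$. We extend any real- or vector-valued function $f$ on $\Omega$ linearly, writing $f(x)=\sum_\omega x(\omega)f(\omega)$ for $x\in\mathbb R^\Omega$. For $p\in\Delta$, this is the expectation of $f$ under $p$. The Euclidean norm is $|\cdot|$.

## 2 A single expert

### 2.1 Setting

The principal (she) has a set $A$ of $n\ge2$ actions, a finite set $\Omega$ of outcomes, and a utility function $u:\Omega\to[0,1]$. We normalize so that $u(\omega_0)=0$ and $u(\omega_1)=1$ for some outcomes $\omega_0,\omega_1$. She wants a forecast of the expectation of a statistic $X:\Omega\to\mathbb R^m$. For example, $X(\omega)=\mathbf 1_\omega$ asks for the whole distribution.

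The expert (he) is risk-neutral and may hold any belief $P=(P_a)_{a\in A}\in\Delta^A$. We write $v(P)=\max_a u(P_a)$.

A *mechanism* receives a report $\hat P\in\Delta^A$, takes action $a$ with probability $\pi_a(\hat P)$, observes the outcome $\omega$, and pays $s_a(\hat P,\omega)$. Random payments can be replaced by their expectations given the action and outcome. The mechanism is *deterministic* if all its probabilities are 0 or 1. The expert's expected pay is

$$
U(\hat P,P)=\sum_a\pi_a(\hat P)\,s_a(\hat P,P_a),
$$

and we write $G(P)=U(P,P)$ for his pay when he is honest.

**Definition 1.** For $\kappa\ge0$, a mechanism is *$\kappa$-proper* if for all $P$ and $\hat P$,

$$
G(P)-U(\hat P,P)\;\ge\;\kappa\sum_a\pi_a(\hat P)\,|X(\hat P_a)-X(P_a)|^2. \tag{1}
$$

The case $\kappa=0$ is ordinary properness. No penalty is required for errors about actions that are not taken.

**Definition 2.** A mechanism has *regret at most $\varepsilon$* if $\sum_a\pi_a(P)(v(P)-u(P_a))\le\varepsilon$ for all $P$. For $B\in[1,\infty]$, it is *$B$-bounded* if all payments are real numbers in $[0,B]$ and $G\le1$.

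For $B=1$, the condition on $G$ is automatic. Let $\kappa^*(n,\varepsilon,B)$ be the supremum of $\kappa$ over $\kappa$-proper, $B$-bounded mechanisms with regret at most $\varepsilon$. Let $\kappa^{\rm det}(n,\varepsilon)$ be the corresponding supremum over deterministic, 1-bounded mechanisms.

For $\nu\in[0,1]$, let $K_\nu=\{p\in\Delta:u(p)=\nu\}$, and define

$$
\rho=\sup_{\nu\in[0,1]}\ \big(\text{radius of the smallest ball containing }X(K_\nu)\big).
$$

We assume throughout that $\rho>0$, that is, that $u(p)$ does not determine $X(p)$. We treat $(\Omega,u,X)$ as fixed, and constants may depend on it.

We will use a standard fact: the center of the smallest ball containing a compact set is a convex combination of points of the set that lie on the ball's boundary. Otherwise a hyperplane would separate the center from those points, and moving the center toward them would allow a smaller ball.

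### 2.2 Two mechanisms

A scoring rule distorts the recommendation because the honest score varies among distributions with the same expected utility. We first construct a rule that keeps this variation small. Fix $\delta\in(0,1)$ and put $R=(1+\delta)\rho^2$.

**Lemma 1.** *There are $M>0$, a function $H:\Delta\to[0,R]$, and a bounded function $S:\Delta\times\Omega\to\mathbb R$ such that for all $p,q\in\Delta$,*

$$
S(q,p)\le H(p)+Mu(p)^2-|X(p)-X(q)|^2, \tag{2}
$$

*with equality when $q=p$.*

**Proof.** Let $\mathcal C$ be the set of pairs $(\nu,c)\in[0,1]\times X(\Delta)$ such that $|X(p)-c|\le\rho$ for all $p\in K_\nu$. Every $\nu$ occurs in some pair.

The set $\mathcal C$ is compact. Indeed, suppose that $(\nu_j,c_j)\in\mathcal C$ converge to $(\nu,c)$ and that $p\in K_\nu$. Mixing $p$ with $\mathbf 1_{\omega_0}$ or $\mathbf 1_{\omega_1}$ gives points $p_j\in K_{\nu_j}$ that converge to $p$. Hence $|X(p)-c|\le\rho$.

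Define

$$
H(p)=\max_{(\nu,c)\in\mathcal C}\Big(|X(p)-c|^2-M(u(p)-\nu)^2\Big).
$$

Taking $\nu=u(p)$ shows that $H\ge0$. The triples $(p,\nu,c)\in\Delta\times\mathcal C$ with $|X(p)-c|^2\ge R$ form a compact set on which $u(p)\neq\nu$. So $|u(p)-\nu|$ is bounded away from zero on that set, and $H\le R$ if $M$ is large enough.

For each $q$, choose a pair $(\nu,c)$ that attains $H(q)$, and set

$$
S(q,\omega)=2\langle X(q)-c,\,X(\omega)\rangle-|X(q)|^2+|c|^2+M\big(2\nu u(\omega)-\nu^2\big).
$$

This function is bounded, and

$$
S(q,p)=\Big(|X(p)-c|^2-M(u(p)-\nu)^2\Big)+Mu(p)^2-|X(p)-X(q)|^2.
$$

The term in large parentheses is at most $H(p)$, with equality when $q=p$. ∎

For a *stake* $t\ge0$ and a forecast $q$, define a *bonus contract* and a *plain contract*:

$$
\begin{aligned}
s^+_t(q,\omega)&=\tfrac\delta2+(1-\delta)u(\omega)+tS(q,\omega),\\
s^0_t(q,\omega)&=\tfrac\delta2+(1-\delta)u(\omega)+tM\big(2u(q)u(\omega)-u(q)^2\big).
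\end{aligned}
$$

The plain contract is one of the rules characterized by Oesterheld and Conitzer (2019, Theorem 3). There is a $\tau>0$, independent of $n$ and $\varepsilon$, such that both contracts pay in $[0,1]$ for all $t\le\tau$.

Let $W_t(x)=\delta/2+(1-\delta)x+tMx^2$, which has slope at least $1-\delta$ on $[0,1]$. Then

$$
s^+_t(q,p)\le W_t(u(p))+tH(p)-t|X(p)-X(q)|^2,\qquad s^0_t(q,p)\le W_t(u(p)), \tag{3}
$$

with equality in both when $q=p$.

The first mechanism always uses the bonus contract, with a small stake.

**Lemma 2.** $\kappa^{\rm det}(n,\varepsilon)\ge\min\{(1-\delta)\varepsilon/R,\ \tau\}$.

**Proof.** Let $t$ be this minimum. Take an action $a$ that maximizes $W_t(u(\hat P_a))+tH(\hat P_a)$, and pay $s^+_t(\hat P_a,\omega)$. By (3), this mechanism is $t$-proper. Under honest reporting, the chosen action satisfies $W_t(u(P_a))+tR\ge W_t(v(P))$. Its regret is therefore at most $tR/(1-\delta)\le\varepsilon$. ∎

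To do better, we randomize the stake. An action that falls short of the optimum by $g$ can tempt the expert only if the stake is at least of order $g$. We can therefore afford such a stake with probability of order $\varepsilon/g$, for all $g$ simultaneously. A stake with these tail probabilities has expectation of order $\varepsilon\log(1/\varepsilon)$.

Put

$$
t_0=\frac n{n-1}\cdot\frac{(1-\delta)\varepsilon}{R},
$$

and suppose that $\varepsilon\le\tau R/2$, so that $t_0\le\tau$. The *challenger mechanism* works as follows.

1. Draw a challenger $a$ uniformly from $A$. Independently draw $V$ uniformly from $(0,1)$, and set $t=\min\{t_0/V,\tau\}$.
2. If $W_t(u(\hat P_a))+tH(\hat P_a)\ge W_t(v(\hat P))$, *accept* the challenger: take $a$ and pay $s^+_t(\hat P_a,\omega)$.
3. Otherwise take an action $b$ with $u(\hat P_b)=v(\hat P)$, and pay $s^0_t(\hat P_b,\omega)$.

**Lemma 3.** *The challenger mechanism is 1-bounded, has regret at most $\varepsilon$, and is $\kappa$-proper for*

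$$
\kappa=\frac{\mathbb E[t]}n=\frac{(1-\delta)\varepsilon}{(n-1)R}\Big(1+\ln\frac\tau{t_0}\Big).
$$

**Proof.** Payments lie in $[0,1]$ because $t\le\tau$. We have $\Pr[t\ge x]\le t_0/x$ for all $x>0$, with equality on $[t_0,\tau]$. Hence $\mathbb E[t]=t_0(1+\ln(\tau/t_0))$.

Let $g_a=v(\hat P)-u(\hat P_a)$. The acceptance condition can be written as

$$
t\Big(H(\hat P_a)-M\big(v(\hat P)^2-u(\hat P_a)^2\big)\Big)\ge(1-\delta)g_a. \tag{4}
$$

*Regret.* An action with $g_a>0$ is taken only as an accepted challenger, which requires $tR\ge(1-\delta)g_a$. Thus

$$
\pi_a(\hat P)\,g_a\le\frac{t_0R}{n(1-\delta)}=\frac\varepsilon{n-1}.
$$

There are at most $n-1$ such actions.

*Incentives.* Fix $(a,t)$. By (3), an honest report earns

$$
\max\{W_t(u(P_a))+tH(P_a),\ W_t(v(P))\},
$$

and no report earns more. A report $\hat P$ under which $a$ is accepted earns at least $t|X(\hat P_a)-X(P_a)|^2$ less. Averaging over the draws gives

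$$
G(P)-U(\hat P,P)\ge\sum_a w_a|X(\hat P_a)-X(P_a)|^2,\qquad w_a=\tfrac1n\mathbb E\big[t\,\mathbf 1\{t\in I_a\}\big], \tag{5}
$$

where $I_a$ is the set of $t\geq0$ that satisfy (4).

If $g_a=0$, every stake lies in $I_a$, so $w_a=\kappa\ge\kappa\pi_a(\hat P)$. If $g_a>0$, then $I_a$ is empty or an upper half-line. In that case $w_a\ge\frac1n\mathbb E[t]\Pr[t\in I_a]=\kappa\pi_a(\hat P)$. ∎

The principal could equally announce $(a,t)$ first and offer the bonus contract on the condition that the expert recommends $a$. In this form she randomizes only the offer, and she always follows his recommendation.

### 2.3 Strong incentives make expected pay grow forever

Fix any $\kappa$-proper, $B$-bounded mechanism with regret at most $\varepsilon$. Applying (1) with belief $P'$ and report $P$ gives

$$
G(P')-G(P)\ge\sum_a\pi_a(P)\Big(s_a(P,P'_a-P_a)+\kappa|X(P'_a)-X(P_a)|^2\Big). \tag{6}
$$

So honest pay rises on average when the expert learns about $X$ for an action that is likely to be taken. We will repeatedly give him information that leaves expected utility unchanged.

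**Lemma 4.** *For every $\delta\in(0,1)$, there are $\beta\in(0,1)$ and a finitely supported random element $Z$ of $\Delta$ such that $u(Z)$ is constant, every coordinate of $Z$ is at least $2\beta$, and*

$$
\sigma^2:=\mathbb E|X(Z)-X(\bar z)|^2\ge(1-\delta)\rho^2,\qquad\text{where }\bar z=\mathbb E[Z].
$$

**Proof.** Choose $\nu$ so that the smallest ball containing $X(K_\nu)$ has radius $r$ with $r^2>(1-\delta)\rho^2$. Its center is a convex combination of points of $X(K_\nu)$ at distance $r$ from it. This gives a random element of $K_\nu$ whose image under $X$ has variance $r^2$. Mix that element with the uniform distribution, giving the latter a sufficiently small positive weight. ∎

Write $k=\kappa\sigma^2$ and $d=\mathbf 1_{\omega_1}-\mathbf 1_{\omega_0}$. Let $z$ be $\bar z$ or a value of $Z$, and let $|y|\le\beta$. Then $z+yd$ is a distribution whose coordinates are all at least $\beta$, and its expected utility is $u(\bar z)+y$.

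The deterministic case shows the idea.

**Lemma 5.** *If the mechanism is deterministic, $B=1$, and $\varepsilon<\beta$, then $k\le\varepsilon$.*

**Proof.** Let $\varepsilon<h\le\beta$. Consider a belief in which one action, the *leader*, has distribution $\bar z+hd$, and all others have expected utility $u(\bar z)$. The mechanism must take the leader.

Replace the leader's distribution by an independent copy of $Z$, and give some other action the distribution $\bar z+hd$. Only the old leader contributes to (6), so $G$ rises by at least $k-h$ in expectation. The new belief has the same form as the old one, and we can repeat this forever. Since $G$ is bounded, $k\le h$. Let $h\downarrow\varepsilon$. ∎

A randomized mechanism can put probability on former leaders, so reusing them may lower $G$. We therefore make them so bad that they are rarely taken before we reuse them. Lowering them can also reduce $G$. But if we lower each at a speed proportional to its current shortfall, the regret bound controls the total reduction.

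**The process.** Choose a height $h\in(0,\beta]$, a number $\eta>0$, and an integer $T\geq1$. Set

$$
\Lambda=\ln(1+\beta/\eta),\qquad \theta=e^{\Lambda/T}-1,\qquad Y_j=\eta\big((1+\theta)^j-1\big)\quad(0\le j\le T).
$$

Then $Y_0=0$, $Y_T=\beta$, and $Y_{j+1}-Y_j=\theta(Y_j+\eta)$. Moreover, $T\theta\ge\Lambda$, and $T\theta\to\Lambda$ as $T\to\infty$.

In each state there is one leader $\ell$, with $P_\ell=\bar z+hd$. Every other action has $P_a=z_a-y_ad$, where $z_a$ is a value of $Z$ and the *depth* $y_a$ is one of the $Y_j$. An action at depth $\beta$ is *idle*. Initially, all actions except the leader are idle.

In each step, every non-leader that is not idle moves from its depth $Y_j$ to $Y_{j+1}$. If some action is idle at the start of the step, the step may also include a *swap*:

- The leader's distribution is replaced by an independent copy of $Z$, at depth 0.
- One of the actions $b$ that were idle at the start becomes the leader. We choose it to minimize $c_b:=\pi_b(P)\,|s_b(P,\bar z+hd-P_b)|$.

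Below, $P$ is the belief at the start of a step, $\pi_a=\pi_a(P)$, and $N$ is the number of idle actions at that time. An action needs $T$ further steps to become idle after it is swapped out. Hence

$$
N=n-1-(\text{number of swaps in the preceding }T\text{ steps}). \tag{7}
$$

The regret bound at $P$ reads

$$
h(1-\pi_\ell)+\sum_{a\ne\ell}\pi_ay_a\le\varepsilon. \tag{8}
$$

**Lemma 6.** *Let $\xi\in\{0,1\}$ indicate whether a step includes a swap. Let $\Gamma$ be the expected change in $G$ in that step, given the past and $\xi$. If $B=1$, then*

$$
\Gamma\ge-\theta\big(\varepsilon+\eta-h(1-\pi_\ell)\big)+\xi\Big(\pi_\ell(k-h)-\frac\varepsilon{\beta N}\Big). \tag{9}
$$

*For any $B$, if $\eta=\min\{\varepsilon B,1\}$, then*

$$
\Gamma\ge-\frac{2\theta\eta}\beta+\xi\Big(\pi_\ell k-\frac h\beta-\frac\eta{\beta N}\Big). \tag{10}
$$

*The terms multiplied by $\xi$ are omitted when $\xi=0$.*

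**Proof.** Take expectations in (6), and discard every squared term except the old leader's. In a swap, that leader's distribution changes by $-hd$ on average, and $\mathbb E|X(Z)-X(\bar z+hd)|^2\ge\sigma^2$. Therefore

$$
\Gamma\ge-\theta\sum_{a\ne\ell}\pi_a(y_a+\eta)|s_a(P,d)|+\xi\Big(\pi_\ell k-h\pi_\ell|s_\ell(P,d)|-\frac1N\sum_{b\text{ idle}}c_b\Big). \tag{11}
$$

For each $a$, let $x_a$ be any difference of two distributions. We claim that

$$
|s_a(P,x_a)|\le B\qquad\text{and}\qquad\sum_a\pi_a|s_a(P,x_a)|\le1/\beta. \tag{12}
$$

The first bound holds because payments lie in $[0,B]$. For the second, note that $P_a\pm\beta x_a$ are both distributions. Choose each sign so that $s_a(P,\pm x_a)\ge0$, apply (6), and use $0\le G\le1$.

By (8), the idle actions have total probability at most $\varepsilon/\beta$. For $B=1$, inequality (9) now follows from (11), (8), and the first bound in (12).

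For (10), combine (8) with both bounds in (12), using $y_a\le\beta$. This gives

$$
\sum_{a\neq\ell}\pi_ay_a|s_a(P,d)|\le\min\{\varepsilon B,1\}=\eta,
\qquad
\sum_{b\text{ idle}}c_b\le\frac{\min\{\varepsilon B,1\}}\beta=\frac\eta\beta.
$$

Also $\sum_a\pi_a|s_a(P,d)|\le1/\beta$. Substitute these into (11) and use $\beta\le1$. ∎

We will twice use the following *periodic schedule*. Choose an integer $J$ with $1\le J\le n-1$, let $T$ be a multiple of $J$, and swap once every $T/J+1$ steps. Each swap has at most $J-1$ swaps in the $T$ steps before it. By (7), $N\ge n-J\geq 1$ at every swap, so the schedule is feasible. As $T\to\infty$,

$$
\theta\cdot(\text{length of a period})\longrightarrow\Lambda/J. \tag{13}
$$

Since $G$ is bounded, a common lower bound on its expected change in every period cannot be positive.

### 2.4 The optimal trade-off

**Theorem 7.** *Let $\rho>0$ and $\lambda=\ln(1/\varepsilon)/(n-1)$. As $\varepsilon\to0$, uniformly in $n\ge2$,*

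$$
\kappa^{\rm det}(n,\varepsilon)=(1+o(1))\frac\varepsilon{\rho^2}
$$

*and*

$$
(1-o(1))\frac\varepsilon{\rho^2}\max\{1,\lambda\}\le\kappa^*(n,\varepsilon,1)\le(1+o(1))\frac\varepsilon{\rho^2}(1+\lambda).
$$

**Proof.** Fix $\delta\in(0,1/2)$. It suffices to prove each bound up to a factor $1\pm O(\delta)$, for all $\varepsilon$ below a threshold that does not depend on $n$.

The claim about $\kappa^{\rm det}$ follows from Lemmas 2, 4 and 5. The lower bound on $\kappa^*$ follows from Lemmas 2 and 3, since $\ln(\tau/t_0)\ge\ln(1/\varepsilon)+\ln(\tau R/2)$.

For the upper bound, we have $\kappa\le k/((1-\delta)\rho^2)$, so it is enough to show that $k\le(1+O(\delta))\varepsilon(1+\lambda)$. Run the process with $\eta=\delta\varepsilon$. Then $\Lambda=\ln(1/\varepsilon)+O_\delta(1)$.

*Case 1: $n-1<32/\delta^3$.* Set $h=\varepsilon/\delta$, which is at most $\beta$ for small $\varepsilon$. By (8), $\pi_\ell\ge1-\delta$. Use the periodic schedule with $J=n-1$. Summing (9) over a period and applying (13) gives

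$$
(1-\delta)k\le(1+\delta)\frac{\varepsilon\Lambda}{n-1}+\frac\varepsilon\delta+\frac\varepsilon\beta.
$$

In this case $\lambda\ge\delta^3\ln(1/\varepsilon)/32$, which tends to infinity. So the right side is at most $(1+2\delta)\varepsilon\lambda$ for small $\varepsilon$.

*Case 2: $n-1\ge32/\delta^3$.* Set $h=(1+2\delta)\varepsilon$, again at most $\beta$ for small $\varepsilon$. Choose $T\ge n$ so large that $T\theta\le\Lambda+1$. At each step, toss an independent coin that shows heads with probability

$$
\alpha=(1-\delta)(n-1)/T.
$$

Call a step *open* if the preceding $T$ steps produced at most $(1-\delta/2)(n-1)$ heads. Swap exactly when the step is open and its own coin shows heads.

By (7), $N\ge\delta(n-1)/2\geq1$ in every open step. The number of heads in at most $T$ tosses has mean at most $(1-\delta)(n-1)$ and variance at most $n-1$. By Chebyshev's inequality, any given step fails to be open with probability at most $4/(\delta^2(n-1))\le\delta/8$.

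Suppose for a contradiction that $\alpha(k-h)\ge\theta h$. In an open step, average (9) over the coin and use $h-\varepsilon-\eta=\delta\varepsilon$. The expected change in $G$ is at least

$$
\theta\delta\varepsilon+\pi_\ell\big(\alpha(k-h)-\theta h\big)-\frac{2\varepsilon}{\beta\delta T}
\;\ge\;\theta\varepsilon\Big(\delta-\frac2{\beta\delta\Lambda}\Big)
\;\ge\;\frac{\theta\delta\varepsilon}2.
$$

The first inequality uses $1/T\le\theta/\Lambda$, and the second holds for small $\varepsilon$. In a step that is not open, (9) gives a change of at least $-2\theta\varepsilon$. Thus every step raises $\mathbb E[G]$ by at least

$$
\theta\varepsilon\Big(\big(1-\tfrac\delta8\big)\tfrac\delta2-\tfrac\delta4\Big)>0,
$$

which contradicts the boundedness of $G$. We conclude that

$$
k<h\Big(1+\frac\theta\alpha\Big)\le(1+2\delta)\,\varepsilon\Big(1+\frac{\Lambda+1}{(1-\delta)(n-1)}\Big).
$$

For small $\varepsilon$, this is at most $(1+O(\delta))\varepsilon(1+\lambda)$. ∎

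The two bounds on $\kappa^*$ agree asymptotically when $\lambda\to0$ or $\lambda\to\infty$. In between, their ratio is at most $2+o(1)$.

As an example, let there be three outcomes with utilities $0$, $\frac12$ and $1$, and let $X$ indicate the worst outcome. On $K_\nu$, the probability of ruin ranges over an interval of length $\min\{\nu,1-\nu\}$, so $\rho=1/4$. The best deterministic strength is asymptotic to $16\varepsilon$. With two projects, randomization raises it to $16\varepsilon\ln(1/\varepsilon)$. With $n\gg\log(1/\varepsilon)$ projects, it remains $16\varepsilon$.

We next allow large payments with small probability. Define

$$
\varphi(x)=\int_0^1\min\{1,x/t\}\,dt=
\begin{cases}x\ln(e/x),&0<x\le1,\\ 1,&1\le x\le\infty.\end{cases}
$$

**Theorem 8.** *Let $\rho>0$. For all $n\ge2$, $\varepsilon\in(0,1]$ and $B\in[1,\infty]$,*

$$
\kappa^*(n,\varepsilon,B)=\Theta\Big(\varepsilon+\frac{\varphi(\varepsilon B)}n\Big),
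$$

*where the constants depend only on $(\Omega,u,X)$.*

**Proof.** Use $\delta=1/2$ throughout.

*Lower bound.* Lemma 2 gives $\kappa^*=\Omega(\varepsilon)$. By Lemma 3, there is a constant $\varepsilon_0\in(0,1)$ such that, for every regret parameter $\varepsilon'\le\varepsilon_0$, the challenger mechanism has strength $\kappa=\Omega(\varphi(\varepsilon')/n)$.

Let $\varepsilon'=\min\{\varepsilon B,\varepsilon_0\}$ and $\gamma=\min\{1,\varepsilon/\varepsilon'\}$. With probability $\gamma$, run that challenger mechanism and divide its payments by $\gamma$. Otherwise, take an action reported to be optimal and pay nothing. Payments are at most $1/\gamma\le B$, and regret is at most $\gamma\varepsilon'\le\varepsilon$.

The function $U$ is the same as in the challenger mechanism, so $G\le1$ and (5) still holds. Actions reported to be optimal have $w_a=\kappa$, and the probabilities of all other actions have not increased. Hence the new mechanism is $\kappa$-proper. Finally, $\varphi(\varepsilon')\ge\varphi(\varepsilon_0)\varphi(\varepsilon B)$. The better of this mechanism and that of Lemma 2 attains the claimed rate.

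*Upper bound.* Applying (6) with $P=(\bar z,\dots,\bar z)$ and $P'=(Z,\dots,Z)$, and taking expectations, gives $k\le1$. This settles the case $\varepsilon>\beta/2$.

Otherwise, run the process with $h=2\varepsilon$ and $\eta=\min\{\varepsilon B,1\}$. By (8), $\pi_\ell\ge1/2$. Use the periodic schedule with $J=\lfloor n/2\rfloor\ge n/3$, so that $N\ge n/2$ at every swap. Then (10) and (13) give

$$
\frac k2\le\frac{2\varepsilon}\beta+\frac{2\eta}{\beta n}+\frac{6\eta\Lambda}{\beta n}.
$$

Since $\Lambda\le\ln(2/\eta)$, both $\eta$ and $\eta\Lambda$ are at most $\varphi(\varepsilon B)$. Thus $k\le(4\varepsilon+16\varphi(\varepsilon B)/n)/\beta$, and $\kappa\le2k/\rho^2$. ∎

In particular, $\kappa^*(n,\varepsilon,\infty)=\Theta(\varepsilon+1/n)$. If the principal wants a fixed positive strength for arbitrarily many actions, she must accept regret bounded away from zero, however high the stakes.

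### 2.5 Reports with the same expected utility

Oesterheld and Conitzer (2019, Lemma 1) show that, away from the extreme utilities, honest pay depends only on the best expected utility. They later conclude that an expert cannot be rewarded merely for changing the recommendation (their Section 3.3.1). The approximate form of their lemma carries a logarithmic factor for every $n$.

**Proposition 9.** *For any 0-proper, 1-bounded mechanism with regret at most $\varepsilon$, and any beliefs with $v(P)=v(Q)=\nu>0$,*

$$
|G(P)-G(Q)|\le6\,\varphi(\varepsilon/\nu).
$$

*If $\rho>0$, there is a fixed $\nu>0$ at which such a mechanism attains a difference of order $\varepsilon\log(1/\varepsilon)$, for all small $\varepsilon$ and uniformly in $n\geq 2$.*

**Proof.** Let $a$ be optimal under $P$. For $x\in[0,1]$, obtain $P^x$ by replacing each $P_b$ with $b\ne a$ by $(1-x)P_b+x\mathbf 1_{\omega_0}$. Under $P^x$, these actions fall short by at least $x\nu$. Their total probability is therefore at most $\min\{1,\varepsilon/(x\nu)\}$.

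By (6), the function $x\mapsto G(P^x)$ is convex and Lipschitz, and it has a subgradient at $x$ whose absolute value is at most that probability. Integrating gives $|G(P)-G(P^1)|\le\varphi(\varepsilon/\nu)$.

Call two beliefs *linked* if some action is optimal in both and has the same distribution in both. Since $P^1$ depends only on $a$ and $P_a$, linked beliefs differ in honest pay by at most $2\varphi(\varepsilon/\nu)$. Now let $b$ be optimal under $Q$. The belief $P$ is linked to $(P_a,\dots,P_a)$. That belief is linked to the one obtained by replacing its $b$th coordinate with $Q_b$, which is in turn linked to $Q$. These three links give the upper bound.

For the second claim, use the challenger mechanism and Lemma 4, both with $\delta=1/2$. For every $p$,

$$
G(p,\dots,p)=\mathbb E[W_t(u(p))]+\mathbb E[t]\,H(p).
$$

Averaging (2) with $q=\bar z$ and $p=Z$ gives $\mathbb E[H(Z)]\ge H(\bar z)+\sigma^2$. Hence some value $z$ of $Z$ satisfies

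$$
G(z,\dots,z)-G(\bar z,\dots,\bar z)\ge\sigma^2\,\mathbb E[t]=\Omega(\varepsilon\log(1/\varepsilon)),
$$

although $u(z)=u(\bar z)>0$. ∎

### 2.6 Related work

#### 2.6.1 Oesterheld and Conitzer

Othman and Sandholm (2010) identified the conflict between scoring a forecast and acting on it. Oesterheld and Conitzer (2019) characterized the rules that always induce an optimal recommendation. They also noted that randomizing requires either large payments or frequent bad decisions. Our results quantify both their impossibility theorem and this observation. Their proof compares actions with nearly equal expected utilities, as our Lemma 5 does. Using a closed path of types to rule out a mechanism is the idea behind cyclic monotonicity (Rochet, 1987), and Section 2.3 uses a random version of it.

#### 2.6.2 Chen et al.

Chen et al. (2014) obtain strict incentives for the forecasts of all actions by randomizing with full support. Apply their construction with a quadratic score and a probability of at least $\alpha$ on each action. Its worst-case regret is at least $(n-1)\alpha$, and under our payment constraints it guarantees strength of order $\min\{1,\varepsilon B\}/n$. Definition 1 asks for less than they do, since it concerns only the action taken. Theorem 8 shows that the better of their construction and a weak deterministic rule is within a logarithmic factor of optimal, and it identifies that factor.

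#### 2.6.3 Distortion and bounded payments

Pęski and Stewart (2025) study which beliefs can be elicited with no distortion of a choice, when the state is observed whatever the action. Their Section 1.1 describes the experimental practice of limiting distortion by keeping forecast incentives weak. Lemma 2 is an optimized form of that practice.

Oesterheld et al. (2023) bound the inaccuracy of forecasts that affect their own outcomes. Boutilier (2012) and Wüthrich, York and Parkes (2023) bound manipulation by experts who have their own interest in the decision. Hartline et al. (2020) optimize bounded scoring rules when the outcome does not depend on the report. These works concern different trade-offs from ours.

#### 2.6.4 Auctions and bandits

The random stake has the truncated equal-revenue distribution of auction theory (see, e.g., Hart and Nisan, 2017). Its familiar logarithmic gap between welfare and revenue becomes our gap between expected stake and regret. The resulting bound $\pi_a\le\varepsilon/((n-1)g_a)$ resembles the inverse-gap weighting of Abe and Long (1999).

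## 3 Multiple experts

In the common-prior model of Oesterheld and Conitzer (2019, Section 3), each expert $i$ observes evidence $e_i$, and the vector $e$ determines a posterior $P(e)\in\Delta^A$. They seek mechanisms that work for every information structure. With that requirement, and with the payment constraints imposed on each expert separately, the single-expert trade-off carries over.

Given reported evidence $\hat e$, run a $\kappa$-proper mechanism on $P(\hat e)$ and give every expert the payment that it prescribes. Conditional on the true evidence $e$, each expert expects $U(P(\hat e),P(e))$. By (1), honesty is an ex post equilibrium. Any individual or joint deviation costs each expert at least $\kappa$ times the expected squared error that it causes in the pooled forecast. The regret bound is unchanged.

Conversely, one possible information structure gives the first expert an arbitrary belief in $\Delta^A$ and gives the others no evidence. This is the setting of Section 2, so no mechanism can guarantee more than $\kappa^*$ for all structures.

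Assumptions on the information structure can remove this limit. For example, Hudson (2024) uses competition between experts with identical beliefs to obtain both an optimal action and strict incentives for its forecast.

## 4 Conclusion

Accepting regret $\varepsilon$ lets a principal reward forecasts beyond the mean, but only weakly. With payments in $[0,1]$, the best strength is of order $\varepsilon+\varepsilon\log(1/\varepsilon)/n$. Removing the cap while keeping expected pay bounded raises it only to order $\varepsilon+1/n$.

We have not determined the leading constant when $n$ is proportional to $\log(1/\varepsilon)$, where Theorem 7 leaves a factor of up to two. We have also not treated several experts who share a single budget, or regret averaged over a known prior on beliefs.
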